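# How well can one player's risk be certified? A sharp limit for the scenario approach in games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Nash equilibrium is computed from $N$ shared scenarios, the scenario approach bounds the probability that some player becomes infeasible. Paccagnan and Campi apply this joint bound to each player and ask for a tight individual one. We determine how much can be gained by any certificate that is valid for all non-degenerate distributions, even one that knows the game and inspects the whole sample. We consider strongly monotone games of dimension $n$ with uncertain convex constraints, and we test certificates on players whose true risk is *zero*. In the worst case, the smallest risk level that can be certified for such players with confidence $1-\beta$ is
$$
\frac{1+o(1)}{N}\,\min\Big\{n,\ \frac1\beta\sqrt{\frac{n}{2\pi}}\Big\},
$$
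as $n\to\infty$ and $\beta\to0$ with $N\gg n\ln n$ and $\ln(1/\beta)\ll n$. In this regime the joint bound is asymptotically optimal for $\beta\le1/\sqrt{2\pi n}$. Above that threshold, the dependence on $1/\beta$ is linear rather than logarithmic. The lower bound uses quadratic costs and two variables per player, and it has a finite-sample counterpart.

## I. Introduction

The scenario approach uses a single data set both to take a decision and to certify it. In a game, the certificate is collective: it bounds the probability that at least one player's constraint is violated. A participant, however, mostly cares about her own constraint. A small aggregator in a large electricity market would like a guarantee that reflects her own exposure and not the size of the market.

Formally, given independent samples $\delta_1,\dots,\delta_N$ from an unknown distribution $\mathbb P$, the equilibrium $x_N$ solves the variational inequality
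$$
x_N\in\mathcal X\doteq\mathcal X_0\cap\bigcap_{i=1}^N\mathcal X_{\delta_i},\qquad F(x_N)^\top(x-x_N)\ge0\quad\forall x\in\mathcal X. \tag{1}
$$
Paccagnan and Campi [1] bound its joint risk by $\varepsilon(s^\star)$, where $s^\star\le n$ is the number of support constraints. They use the same value for every player, and close by posing the problem of bounding individual risks tightly.

A game in which one player carries all the risk would not settle this problem. A good procedure might recognize that situation from the data and give smaller bounds to everyone else. It could, for instance, solve the game on subsamples and observe whose constraints fail. We therefore ask: *if a player runs no risk at all, how small a risk can be certified for her from the sample that produced the equilibrium?*

**Related works.** The bounds in [1] extend those of [2], [3] for optimization programs; see also [4] for games. Calafiore [5] obtains sharp joint-risk bounds among those that depend on the observed complexity. Individual risks are treated in [6], [7] when each constraint has its own independent data set. Bounds independent of the number of agents are derived in [8] under structural assumptions.

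The closest work for a shared sample is the post-design theory of Carè, Campi and Garatti [9], extended to nested tests in [10]. It certifies additional properties of a scenario decision without test data. When the property is one player's feasibility, the count it uses equals $s^\star$, so it returns a joint bound. Statistical limits are known for cross-validation [11] and for black-box tests [12]. Our certificates, in contrast, are unrestricted and may exploit the convex structure of the problem.

Several of our tools are borrowed. The upper bound adapts the argument of O'Donnell and Servedio [13] on the influence of monotone decision trees, and pads support sets in the spirit of [2], [14]. The lower bound uses a relative of Talagrand's random monotone functions [15]. We conceal it by additive secret sharing, a parity device that also appears in [16].

**Contributions.** All results concern strongly monotone games with uncertain convex constraints and non-degenerate distributions.

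i) We construct games in which, given $s^\star=k$, a valid certificate cannot guarantee a riskless player the level $k/N$ with probability more than about $\beta\sqrt{8k}$ (Theorem 1).

ii) In the asymptotic regime stated in the abstract, we determine the best certifiable level, including its constant (Theorem 2).

iii) For fixed $\beta$ and $N$ at least a constant multiple of $n/\beta$, we show that a level of order $\sqrt n/N$ is attainable with a constant number of equilibrium computations. This also covers players whose risk is small but positive (Proposition 2).

**Organization.** Section II introduces certificates and Section III states the main results. Section IV describes the games behind the lower bounds. Proofs are in the Appendix.

## II. Certificates for the risk of a single player

A *game* consists of costs $J^j$, known domains $\mathcal X_0^j$, and sets $\mathcal X^j_\delta\subseteq\mathcal X^j_0$ indexed by $\delta\in\Delta$, for players $j=1,\dots,M$. We write $x=(x^1,\dots,x^M)\in\mathbb R^n$, $F=(\nabla_{x^j}J^j)_{j=1}^M$, $\mathcal X_0=\prod_j\mathcal X_0^j$ and $\mathcal X_\delta=\prod_j\mathcal X^j_\delta$. As in [1], measurability is assumed throughout.

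**Standing Assumption.** Each $J^j$ is continuously differentiable and convex in $x^j$, and $F$ is strongly monotone. All constraint sets are closed and convex, and any finitely many $\mathcal X_\delta$ have a common point.

Every finite list $S$ of scenarios then has a unique Nash equilibrium $x(S)$, which solves the corresponding problem (1); see [17]. We put $S_t=(\delta_1,\dots,\delta_t)$ and $x_t=x(S_t)$.

**Definition 1 (Risk).** The joint risk of $x$ is $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$. The risk of player $j$ is $V^j(x)=\mathbb P\{\delta:x^j\notin\mathcal X^j_\delta\}$. Player $j$ is *riskless* under $\mathbb P$ if $V^j(x_t)=0$ almost surely for every $t\ge0$.

**Definition 2 (Support and non-degeneracy).** A scenario is *of support* in a list if deleting it changes the equilibrium. We let $s^\star$ be the number of support scenarios in $S_N$. A distribution $\mathbb P$ is *non-degenerate* if, for every $t$, the support scenarios of $S_t$ almost surely have $x_t$ as their equilibrium.

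**Definition 3 (Certificate).** A certificate for player $j$ is a possibly randomized map $\hat r:\Delta^N\to[0,1]$, which may depend on the game in any way. It is *$\beta$-valid* if
$$
\mathbb P^N[V^j(x_N)>\hat r]\le\beta\quad\text{for every non-degenerate }\mathbb P.
$$

Probabilities include the certificate's own randomness. Since $V^j\le V$, the following result provides valid certificates for every player.

**Proposition 1 (Joint bound, [1, Thm. 1 and Cor. 1]).** *For $k<N$, let $\varepsilon(k)$ be the root in $(0,1)$ of*
$$
\Psi_k(r)\doteq\binom Nk^{-1}\sum_{l=k}^N\binom lk(1-r)^{l-N}=\frac{N+1}{\beta},
$$
*and let $\varepsilon(k)=1$ for $k\ge N$. Then $s^\star\le n$ and, for non-degenerate $\mathbb P$, we have $V(x_N)\le\varepsilon(s^\star)\le\varepsilon(n)$ with probability at least $1-\beta$.*

## III. Main result: the best certifiable individual risk

We begin with a finite-sample statement. Write $b_k(q)=\binom Nkq^k(1-q)^{N-k}$.

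**Theorem 1 (Finite-sample limit).** *Let $n=2M$, $1\le k\le n-3$, $k<N$ and $\beta,r,\eta\in(0,1)$. There is a game with $M$ players, each with two variables and a quadratic cost, having the following property. For every $\beta$-valid certificate $\hat r$ for player $M$, there is a non-degenerate $\mathbb P$ under which that player is riskless, $\mathbb P^N[s^\star=k]\ge b_k(k/N)/2$, and*
$$
\mathbb P^N[\hat r\le r\mid s^\star=k]\le\frac{\beta}{b_k(\max\{r,k/N\})}+\eta. \tag{2}
$$

*Proof.* See Appendix B.

For $r\le k/N$, the right-hand side of (2) is at most $\beta\sqrt{8k}+\eta$. As an illustration, take the parameters of the case study in [1]: $N=500$, $s^\star=7$ and $\beta=10^{-6}$, for which $\varepsilon(7)=6.49\%$. In our games, (2) bounds the probability of certifying $5\%$ by $0.09$, and that of certifying $4\%$ by $0.003$. The player's true risk is zero.

Bound (2) loses force when $\beta$ reaches the order $1/\sqrt k$, and the problem does change there. Fix a success probability $p\in(0,1]$.

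**Definition 4 (Best certifiable level).** We denote by $r^\star(n,N,\beta)$ the infimum of all $r$ with the following property. In every game of dimension at most $n$, every player has a $\beta$-valid certificate such that $\mathbb P^N[\hat r\le r]\ge p$ for every non-degenerate $\mathbb P$ under which she is riskless.

**Theorem 2 (Sharp limit).** *Fix $p\in(0,1]$. Let $n\to\infty$ and $\beta\to0$, with $N/(n\ln n)\to\infty$ and $\ln(1/\beta)=o(n)$. Then*
$$
r^\star(n,N,\beta)=\frac{1+o(1)}{N}\,\min\Big\{n,\ \frac p\beta\sqrt{\frac n{2\pi}}\Big\}. \tag{3}
$$
*The lower bound holds already for games with quadratic costs and two variables per player.*

*Proof.* See Appendices C and E.

The first term of the minimum is attained by $\varepsilon(n)$. Hence, in this regime, the a-priori bound of [1] is asymptotically optimal for $\beta\le p/\sqrt{2\pi n}$, even on riskless players.

The second term is attained by a test that is simple to state. Call a list *clear* for player $j$ if no equilibrium of a sublist violates one of her constraints in the list. When $S_N$ is clear, report slightly more than the second term with probability $p$. In all other cases, report $1$.

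These limits come from using the same sample twice. If the equilibrium is computed from half of the scenarios and tested on the other half, a riskless player is certified at level $2\ln(1/\beta)/N$, whatever the dimension.

**Computational aspects.** A direct check that a sample is clear examines exponentially many sublists, and it is tailored to exactly riskless players. Both drawbacks can be removed at the price of a worse dependence on $\beta$.

**Proposition 2 (A tractable certificate).** *Given $\beta,r\in(0,1)$, let $\ell=\lceil6/\beta\rceil$, $h=\lceil(12/r)\ln(3\ell/\beta)\rceil$ and $d=(\ell+1)n$. Assume*
$$
N\ge2d+10\,\ell h\sqrt{d\ln(3/\beta)}. \tag{4}
$$
*Report $r$ if each of $x^j_{N-h},x^j_{N-2h},\dots,x^j_{N-\ell h}$ violates at most $hr/2$ of player $j$'s last $h$ sampled constraints, and report $1$ otherwise. This certificate is $\beta$-valid. It reports $r$ with probability at least*
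$$
\mathbb P^N\Big[\max_{1\le i\le\ell}V^j(x_{N-ih})\le r/4\Big]-\beta/3.
$$

*Proof.* See Appendix F.

For $N\ge4d$, condition (4) holds once $r\ge C\sqrt n\,(\ln(3/\beta)/\beta)^{3/2}/N$, where $C$ is an absolute constant.

## IV. Games that conceal the risk of their last player

The lower bounds have two ingredients. The first is a chain of small players who jointly memorize part of the sample.

Let $\Omega$ be a finite ordered set of *letters*. A scenario is either *blank*, imposing no constraint beyond the domains, or a pair $(\omega,u)$ with $\omega\in\Omega$ and $u$ in a unit cube. The variable $u$ serves only to remove degeneracy. The *record* of a list is the set of its $2M-2$ largest distinct letters, or of all its letters if there are fewer. Fix any relation "$\omega$ *arms* $\sigma$" between records $\sigma$ and letters $\omega\notin\sigma$.

**Lemma 1 (Recording game).** *For $M\ge2$ there is a game with these scenarios, with quadratic costs and with the unit disc as each player's domain, that satisfies the Standing Assumption and the following.*

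*(i) Every $\mathbb P$ under which $u$ is uniform given the letter is non-degenerate.*

*(ii) Lists with different records have different equilibria.*

*(iii) If no letter of a list $S$ arms its record $\sigma$, then $x^M(S)\notin\mathcal X^M_{(\omega,u)}$ if and only if $\omega$ arms $\sigma$.*

The second ingredient prevents a certificate from reading the danger off the observed constraints. Let $R$ be a large integer and $[R]=\{1,\dots,R\}$. A letter is a pair $(v,\chi)$, where $v\in[R]$ is its *name* and $\chi$ assigns a bit $\chi(E)$ to every $E\subseteq[R]$ containing $v$. We say that $\omega\notin\sigma$ arms $\sigma$ if the letters of $\sigma\cup\{\omega\}$ have distinct names and, with $E$ the set of these names, their bits $\chi(E)$ have odd sum. Order the letters arbitrarily, and let $\mathcal G_{M,R}$ be the game given by Lemma 1.

Given $q\in(0,1)$ and a family $\mathcal H$ of nonempty subsets of $[R]$, define a random distribution $\mathbb P_{q,\mathcal H}$ in two steps.

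- Independently for each nonempty $E$, draw bits $(\chi_v(E))_{v\in E}$ uniformly, subject to their sum being odd exactly when $E\in\mathcal H$.
- With these bits fixed, a scenario is blank with probability $1-q$. Otherwise it is $((v,\chi_v),u)$, with $v$ and $u$ uniform and independent.

Let $D_k$ be the event that $S_N$ has exactly $k$ non-blank scenarios and that their names are distinct. Its probability is $\tilde b_k(q)=b_k(q)\prod_{i<k}(1-i/R)$. Two scenarios share a name with probability at most $N^2/R$.

**Lemma 2 (Indistinguishability).** *Fix a $\beta$-valid certificate for player $M$ in $\mathcal G_{M,R}$ and a level $r$.*

*(a) Player $M$ is riskless under every realization of $\mathbb P_{q,\emptyset}$. The probability $\alpha_k$ of $\{\hat r\le r\}$ given $D_k$, averaged over these realizations, does not depend on $q$.*

*(b) Let $\mathcal H$ be a random family whose law is invariant under permutations of $[R]$. For a fixed $k$-element set $U\subseteq[R]$, let $g_k$ be the probability that*
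$$
\text{no subset of $U$ is in $\mathcal H$}\quad\text{and}\quad\frac qR\,\big|\{v\notin U:U\cup\{v\}\in\mathcal H\}\big|>r. \tag{5}
$$
*Then $\sum_{k\le2M-2}\tilde b_k(q)\,g_k\,\alpha_k\le\beta$.*

Both lemmas are proved in Appendix A.

## V. Conclusion

We determined, in a broad asymptotic regime, how far the individual guarantee of [1] can be improved for riskless players by any use of the design sample. No leading-order improvement of $\varepsilon(n)$ can be guaranteed when $\beta\le p/\sqrt{2\pi n}$, and (3) gives the exact gain otherwise.

Our results concern uncertainty in the constraints. The hard games depend on $N$ and have many half-planes per scenario, so better certificates may exist for structured families. We also leave open whether a tractable certificate can match the factor $1/\beta$ in (3).

## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Identify $\Omega$ with $\{1,\dots,Q\}$ and write $e(\psi)=(\cos\psi,\sin\psi)$. Let
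$$
J^j(x)=\tfrac12\|x^j-z^j\|^2,\qquad z^1=(3,0),\qquad z^j=(3,\,c_j^\top x^{j-1})\quad(j\ge2),
$$
where vectors $c_j$ with $\|c_j\|\le1/2$ are chosen below. The linear part of $F$ is the identity minus a matrix of norm at most $1/2$, so $F$ is strongly monotone. At equilibrium, $x^j$ is the projection of the target $z^j$ onto player $j$'s feasible set. All uncertain constraints will be half-planes with the origin in their interior.

We first ignore $u$. The equilibrium then depends only on the set $T$ of letters in the list. Let $\sigma_j(T)$ consist of the $2j$ largest letters of $T$, or of all of them if there are fewer.

*Players $1,\dots,M-1$.* We arrange inductively that $x^j$ is an injective function of $\sigma_j(T)$. For $j\ge2$, choose $c_j$ to separate the finitely many values of $x^{j-1}$. The possible targets $z_\sigma$, indexed by $\sigma=\sigma_{j-1}(T)$, then have distinct directions and norm at least $3$. For $j=1$ there is only $\sigma=\emptyset$.

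Choose small angles $0<\psi<\psi_1<\dots<\psi_Q<2\psi$, and then a small $\gamma>0$. For each $\sigma$, use rotated coordinates $y$ in which $z_\sigma=\varrho\,e(\psi)$ with $\varrho\ge3$. In these coordinates, each letter $\omega\notin\sigma$ imposes
$$
e(0)^\top y\le\cos\psi_\omega,\qquad e(\psi_a)^\top y\le1-\gamma\omega\quad\text{for all letters }a>\omega. \tag{6}
$$
A letter's constraint set is the disc intersected with its half-planes for all $\sigma$. We claim that, when $\sigma=\sigma_{j-1}(T)$, the projection of $z_\sigma$ is

- $e(\psi)$, if $T\setminus\sigma$ is empty;
- $e(\psi_a)$, if $T\setminus\sigma=\{a\}$;
- $(\cos\psi_a,\ \sin\psi_a-\gamma\omega/\sin\psi_a)$, if $a>\omega$ are the two largest letters of $T\setminus\sigma$.

For small $\psi$ and $\gamma$, these points are close to $z_\sigma/\|z_\sigma\|$, so they satisfy the half-planes built for the other targets. This proves the first case.

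In the other two cases the point is feasible. Indeed, the tightest constraints with normals $e(0)$ and $e(\psi_a)$ hold with equality; in the second case the latter constraint is the disc. Constraints with normal $e(\psi_{a'})$, $a'\ne a$, are strict at $\gamma=0$, and hence for small $\gamma$. Moreover,
$$
z_\sigma-e(\psi_a)=\frac{\varrho\sin(\psi_a-\psi)}{\sin\psi_a}\,e(0)+\Big(\frac{\varrho\sin\psi}{\sin\psi_a}-1\Big)e(\psi_a).
$$
Both coefficients are positive, since $\psi_a>\psi$ and $\sin\psi_a<2\sin\psi$. They remain positive when the point moves by $O(\gamma)$, which proves optimality. The listed points are all distinct, so the induction is complete.

*Player $M$.* Choose $c_M$ in the same way, and put $y_\sigma=z_\sigma/\|z_\sigma\|$ for each record $\sigma$. A letter imposes $y_\sigma^\top y\le1-\gamma'$ for every $\sigma$ that it arms. Take $\gamma'\in(0,1)$ so small that all $y_{\sigma'}$ with $\sigma'\ne\sigma$ satisfy this inequality strictly.

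If no letter of $T$ arms the record $\sigma$, then $x^M=y_\sigma$. This point strictly violates a half-plane of each letter that arms $\sigma$. It strictly satisfies all half-planes of the other letters.

*Perturbation.* Give $u$ one coordinate per half-plane, and increase each right-hand side by $\gamma''$ times that coordinate. As $\gamma''\to0$, equilibria converge to the unperturbed ones, uniformly over all lists.

To see this, take $\gamma''\to0$ along any sequence of lists with the same letter set $T$. Every accumulation point of their equilibria satisfies the unperturbed constraints. It also satisfies the unperturbed variational inequality, because the perturbed feasible sets contain the unperturbed one. Compactness, uniqueness and the finiteness of the number of sets $T$ give the claim. Thus (ii) and (iii) hold for small $\gamma''>0$.

For (i), note that given the letters, the offsets of the half-planes are independent and continuously distributed. Almost surely, for each player, no two boundary lines coincide, no three are concurrent, no two meet on the unit circle, and none is tangent to it. The gradients of the active constraints are therefore linearly independent, and the KKT multipliers are unique.

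Let $B$ be the set of scenarios carrying a positive multiplier. Deleting scenarios outside $B$ preserves the KKT conditions, and hence the equilibrium. If deleting a member of $B$ preserved the equilibrium, the reduced game would supply a second multiplier vector. So $B$ is the support set, and it reproduces the equilibrium. ∎

*Proof of Lemma 2.* For $\mathcal H=\emptyset$, all parities among the letters $(v,\chi_v)$ are even. None of these letters arms a record formed from them, so player $M$ is riskless by Lemma 1(iii). Given $D_k$, the law of the positions, names and variables $u$ depends on neither $q$ nor $\mathcal H$. This proves (a).

For (b), condition on $D_k$, on the set $U$ of observed names, and on a family $\mathcal H$ satisfying (5). If $E\not\subseteq U$, the observed bits $(\chi_v(E))_{v\in E\cap U}$ are independent and uniform, whatever the prescribed parity. If $E\subseteq U$, they are uniform subject to an even sum. The sample therefore has exactly the same conditional law as for $\mathcal H=\emptyset$.

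Since (5) has probability $g_k$ for every $U$, the event that $D_k$, (5) and $\hat r\le r$ all occur has probability $\tilde b_k(q)g_k\alpha_k$.

For $k\le2M-2$, the record on this event contains all observed letters. By Lemma 1(iii), $V^M(x_N)$ equals the quantity that exceeds $r$ in (5), so the certificate errs. These events are disjoint for different $k$. Every realization of $\mathbb P_{q,\mathcal H}$ is non-degenerate, so the total error probability is at most $\beta$. ∎

### B. Proof of Theorem 1

Let $\mathcal H$ consist of all $(k+1)$-element subsets of $[R]$. Then $g_k=1$ whenever $q(1-k/R)>r$, and Lemma 2(b) gives $\alpha_k\le\beta/\tilde b_k(q)$. Choose $q>r$ close to $\max\{r,k/N\}$ and then $R$ large, independently of the certificate. This yields
$$
\alpha_k\le\frac{\beta}{b_k(\max\{r,k/N\})}+\frac\eta2.
$$

By Lemma 2(a), some realization $\mathbb P$ of $\mathbb P_{k/N,\emptyset}$ satisfies $\mathbb P^N[\hat r\le r\mid D_k]\le\alpha_k$.

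When names are distinct, every scenario whose letter belongs to the record is of support, by Lemma 1(ii). Blank scenarios are never of support. As $k<2M-2$, the event $\{s^\star=k\}$ contains $D_k$ and differs from it only when two names coincide. Hence $\mathbb P^N[s^\star=k]\ge\tilde b_k(k/N)$ and
$$
\mathbb P^N[\hat r\le r\mid s^\star=k]\le\alpha_k+\frac{N^2}{R\,\tilde b_k(k/N)}.
$$
Both claims follow for large $R$. ∎

### C. Proof of the lower bound in Theorem 2

In Appendix B the last player is exposed to nearly all the joint risk, but for only one value of $k$. We now expose her to a fraction $\theta$ of it, for about $1/\theta$ values of $k$.

Put $\tau=p/(\beta\sqrt{2\pi n})$, fix $c\in(0,1)$, and let
$$
\theta=c\min\{1,\tau\},\qquad r=c\,\theta n/N.
$$
Then $\theta\le c$, $\theta\sqrt n\to\infty$ and $\beta\theta\sqrt{2\pi n}\le cp$. We show that $r^\star\ge r$ for large $n$. Letting $c\to1$ then gives the lower bound.

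Fix a small $\xi\in(0,1/2)$ with $1-2\xi^2>c$. Constants in $O(\xi)$ depend only on $c$, and $n$ is taken large after $\xi$ is fixed. We use $\mathcal G_{M,R}$ with $M=\lfloor n/2\rfloor$. Let $I$ be the set of integers in $[(1-2\xi^2)n,(1-\xi^2)n]$. All of them are at most $2M-2$.

*Step 1: a binomial estimate.* Let $\nu=\lfloor(1-\xi)\theta n\rfloor$ and
$$
\rho_k=\Pr[\mathrm{Bin}(k,\theta)\le\nu],\qquad\phi_k=\Pr[\mathrm{Bin}(k,\theta)=\nu]/\rho_k.
$$
For $k\in I$, the ratio of the binomial probabilities at $\nu-l-1$ and $\nu-l$ is
$$
\frac{(\nu-l)(1-\theta)}{(k-\nu+l+1)\theta}\le\frac{(1-\xi)(1-\theta)}{k/n-(1-\xi)\theta}\le\frac{1-\xi}{1-2\xi^2}<1.
$$
For each fixed $l$, the first inequality is an equality up to $o(1)$, because $\theta n\to\infty$. Dominated convergence in the series for $1/\phi_k$ gives, uniformly on $I$,
$$
\phi_k=\frac{k/n-(1-\xi)}{k/n-(1-\xi)\theta}+o(1)=\frac{\xi}{1-\theta}\,(1+O(\xi)).
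$$
Let $\lambda=\xi\theta/(1-\theta)$, so that $\lambda\sqrt n\to\infty$. Since $\rho_{k+1}=\rho_k(1-\theta\phi_k)$,
$$
\theta\phi_k=\lambda(1+O(\xi)),\qquad\ln(\rho_k/\rho_{k+1})=\lambda(1+O(\xi))\ge\lambda/2. \tag{7}
$$

*Step 2: the dangerous distributions.* Give each name each of $L$ colours independently with probability $\theta$. Let $\mathcal H$ consist of the sets that contain more than $\nu$ names of every colour.

With probability $L\phi_k\rho_k(1-\rho_k)^{L-1}$, a given $k$-element set $U$ has exactly $\nu$ names of one colour and more than $\nu$ of every other. In that case no subset of $U$ is in $\mathcal H$. Also, for $v\notin U$, we have $U\cup\{v\}\in\mathcal H$ exactly when $v$ has the deficient colour. The fraction of such names tends to $\theta$ in probability as $R\to\infty$.

For $q=m/N$ with $m\in I$, we have $q\theta>r$. For large $R$, Lemma 2(b) therefore gives
$$
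\sum_{k\in I}\alpha_k\,b_k(m/N)\,\phi_k\,\rho_k(1-\rho_k)^{L-1}\le(1+\xi)\,\beta/L. \tag{8}
$$
We need only the finitely many pairs $(m,L)$ with $m\in I$ and $1/\rho_m\le L<1/\rho_{m+1}$. A single $R$, independent of the certificate, works for all of them. We also require $N^2/R\le\xi$.

*Step 3: summation.* Add (8) over these pairs. By (7) and $\lambda|I|\to\infty$, the harmonic sum on the right is at most $(1+O(\xi))\beta\lambda|I|$.

Choose integers $w=o(\sqrt n)$ with $\lambda w\to\infty$, and let $I'=\{k:k-w,\,k+w\in I\}$. Fix $k\in I'$ and keep only the terms with $|m-k|\le w$. For these terms, bounding relative entropy by the $\chi^2$ divergence and using Stirling's formula gives
$$
b_k(m/N)\ge b_k(k/N)\exp\Big(-\frac{(k-m)^2}{m(1-m/N)}\Big)\ge\frac{1-o(1)}{\sqrt{2\pi n}}.
$$

By (7), the retained terms include every integer $L$ with $e^{-\lambda w/2}\le L\rho_k\le e^{\lambda w/2}$. The weights $\rho_k(1-\rho_k)^{L-1}$ form a geometric distribution with mean $1/\rho_k$ and atoms at most $\rho_k$. That range therefore has weight at least $1-2e^{-\lambda w/2}=1-o(1)$. Using (7) once more,
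$$
\sum_{k\in I'}\alpha_k\le(1+O(\xi))\,\beta\theta\sqrt{2\pi n}\,|I|\le(1+O(\xi))\,cp\,|I|. \tag{9}
$$

*Step 4: a riskless distribution.* Draw $Nq$ uniformly from
$$
[(1-2\xi^2)n+n^{2/3},\ (1-\xi^2)n-n^{2/3}],
$$
and sample from $\mathbb P_{q,\emptyset}$. By Chebyshev's inequality, the number of non-blank scenarios lies in $I'$ with probability $1-o(1)$. Since $\int_0^1b_k(q)\,dq=1/(N+1)$, it takes any given value with probability at most $(1+o(1))/|I|$. Two names coincide with probability at most $\xi$.

By (9), the average probability of $\{\hat r\le r\}$ is at most $cp+O(\xi)$, which is less than $p$ for small $\xi$. Some realization $\mathbb P$ thus has $\mathbb P^N[\hat r\le r]<p$. It is non-degenerate, and player $M$ is riskless under it. ∎

### D. Comparing different sample sizes

Consider a map $y$ on lists that ignores their order, together with constraint sets $\mathcal Y_\delta$. We call it a *rule of order $d$* if the following hold.

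- **(R1)** The point $y(S)$ satisfies all constraints in $S$. If $S'\subseteq S$ and $y(S')$ satisfies them too, then $y(S')=y(S)$.
- **(R2)** Almost surely, among the sublists $S'\subseteq S_t$ with $y(S')=y(S_t)$, one is contained in all the others. This sublist $B(S_t)$ has at most $d$ elements.

It follows that $B(S)\subseteq S'\subseteq S$ implies $y(S')=y(S)$ and $B(S')=B(S)$.

The equilibrium map satisfies (R1) by uniqueness in (1). By (R1), every sublist that reproduces the equilibrium contains all support scenarios. Non-degeneracy and Proposition 1 then give (R2) with $d=n$.

Attach to each scenario an independent label, uniform on $(0,1)$. For $|S|\ge d$, let $C(S)$ consist of $B(S)$ and the $d-|B(S)|$ other scenarios with the smallest labels. Let $A(S)$ be the set of labelled scenarios whose constraint is satisfied by $y(S)$ and whose label exceeds all labels in $C(S)\setminus B(S)$. Let $W_t$ be the probability, given $S_t$ and its labels, that a fresh labelled scenario falls outside $A(S_t)$.

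**Lemma 3.** *Consider a rule of order $d\ge1$. Let $f$ be a $\{0,1\}$-valued function of lists that ignores their order and cannot increase when a scenario is added. Write $f_t=f(S_t)$.*

*(i) For $t\ge d$, we have $W_t\sim\mathrm{Beta}(d,t-d+1)$ and*
$$
\mathbb E\big[f_{t+1}\mathbf 1\{\delta_{t+1}\notin A(S_t)\}\big]=\frac d{t+1}\,\mathbb Ef_{t+1}.
$$

*(ii) Let $N\ge2d$ and $\kappa\ge1$, and let $h\ge0$ be an integer with $3\kappa h\sqrt d\le N$. For any set $\Gamma$, the numbers $P_t=\Pr[y(S_t)\in\Gamma,\ f_t=1]$ satisfy*
$$
P_{N-h}\ge\Big(1-\frac{3\kappa h\sqrt d}{N}\Big)\big(P_N-e^{-\kappa^2/2}\big).
$$

*Proof.* Almost surely, for every $d$-element sublist $S'$ of a sample $S$,
$$
C(S)=S'\iff S\setminus S'\subseteq A(S'). \tag{10}
$$
Indeed, either side implies $y(S')=y(S)$ and $B(S')=B(S)$. Both sides then say that $S'\setminus B(S)$ carries the smallest labels outside $B(S)$. In this case $A(S')=A(S)$ as well.

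Summing (10) over $S'$ gives $\binom td\mathbb E(1-W_d)^{t-d}=1$ for all $t\ge d$. These moments identify the density of $W_d$ as $d\,w^{d-1}$. By (10), $W_t$ then has density $\binom td\,d\,w^{d-1}(1-w)^{t-d}$.

Also by (10), $\delta_{t+1}\notin A(S_t)$ exactly when $\delta_{t+1}$ belongs to $C(S_{t+1})$. Exchangeability completes the proof of (i).

For (ii), put $w_0=(d-\kappa\sqrt d)/N$. If $w_0>0$, Chernoff's bound gives
$$
\Pr[W_N<w_0]=\Pr[\mathrm{Bin}(N,w_0)\ge d]\le e^{-\kappa^2/2}.
$$
If $w_0\le0$, the probability on the left is zero.

Given $S_d$, let $\varphi_t$ be the probability that $f=1$ after appending $t-d$ independent scenarios conditioned to lie in $A(S_d)$. It is nonincreasing in $t$. By (10),
$$
\Pr[y(S_t)\in\Gamma,\,f_t=1,\,W_t\ge w_0]=\binom td\,\mathbb E\big[\mathbf 1\{y(S_d)\in\Gamma,\,W_d\ge w_0\}(1-W_d)^{t-d}\varphi_t\big].
$$
The value of this expression at $t=N-h$ is therefore at least its value at $t=N$ multiplied by
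$$
\prod_{i=N-h+1}^N\frac{1-d/i}{1-w_0}.
$$
The hypotheses give $1-w_0\ge1/2$ and
$$
\frac di-w_0\le\frac{dh}{N(N-h)}+\frac{\kappa\sqrt d}N\le\frac{3\kappa\sqrt d}{2N}.
$$
Each factor is thus at least $1-3\kappa\sqrt d/N$. Bernoulli's inequality gives (ii). ∎

### E. Proof of the upper bound in Theorem 2

Fix $\xi\in(0,1)$, and let $\tau=p/(\beta\sqrt{2\pi n})$ as before.

*The case $\tau\ge1$.* The function $\Psi_n$ of Proposition 1 is increasing. Summing over the time of the $(n+1)$-th success in $N+1$ trials shows that
$$
\Psi_n(r)=\frac{\Pr[\mathrm{Bin}(N+1,r)>n]}{r\,b_n(r)}.
$$
At $r=(1+\xi)n/N$, Chernoff's bound gives $\Psi_n(r)\ge\frac N{4n}e^{\xi^2n/4}$ for large $n$. This exceeds $(N+1)/\beta$, since $\ln(1/\beta)=o(n)$. Hence $r^\star\le\varepsilon(n)\le(1+\xi)n/N$.

*The case $\tau<1$.* Fix a game, a player $j$ and any non-degenerate $\mathbb P$. Let $f$ indicate that a list is clear for $j$. It satisfies the hypotheses of Lemma 3, which we apply with $d=n$.

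If $x^j_t\notin\mathcal X^j_{\delta_{t+1}}$, then $f_{t+1}=0$ and $\delta_{t+1}\notin A(S_t)$. With $\mu=n/(t+1)$, Lemma 3(i) gives
$$
\begin{aligned}
\mathbb E[f_tV^j(x_t)]&\le\mathbb E\big[(f_t-f_{t+1})\mathbf 1\{\delta_{t+1}\notin A(S_t)\}\big]\\
&=\mathbb E[f_tW_t]-\mu\,\mathbb Ef_{t+1}\\
&\le\mathbb E(W_t-\mu)_++\mu\,(\mathbb Ef_t-\mathbb Ef_{t+1}).
\end{aligned} \tag{11}
$$
Integrating the derivative of $w^n(1-w)^{t+1-n}$ over $[\mu,1]$ and applying Stirling's bounds, we obtain
$$
\mathbb E(W_t-\mu)_+=\mu(1-\mu)\binom{t+1}n\mu^n(1-\mu)^{t+1-n}\le\frac{\sqrt{n/2\pi}}{t+1}.
$$

Let $H=\lceil\sqrt N\rceil$ and sum (11) over $N-H<t\le N$. The differences $\mathbb Ef_t-\mathbb Ef_{t+1}$ are nonnegative and add up to at most $1$. Hence some $t$ in this range satisfies
$$
\mathbb E[f_tV^j(x_t)]\le\frac{\sqrt{n/2\pi}+n/H}{N-H}=(1+o(1))\frac{\sqrt{n/2\pi}}N.
$$

Apply Markov's inequality at this $t$, and then Lemma 3(ii) with $\Gamma=\{x:V^j(x)>r\}$ and $\kappa=2\sqrt{\ln n}$. Since $N\gg n\ln n$, we have $\kappa H\sqrt n/N\to0$. Uniformly over games and distributions,
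$$
\mathbb P^N[S_N\text{ is clear},\ V^j(x_N)>r]\le(1+o(1))\frac{\sqrt{n/2\pi}}{Nr}+\frac1{n^2}. \tag{12}
$$

Take $r=(1+\xi)\tau n/N$. Report $r$ with probability $p$ when $S_N$ is clear, and report $1$ otherwise. By (12), the error probability is at most $(1+o(1))\beta/(1+\xi)+n^{-2}$. This is below $\beta$ for large $n$, because $\beta>p/\sqrt{2\pi n}$.

For a riskless player, $S_N$ is almost surely clear: each sublist's equilibrium satisfies the constraints of that sublist, and almost surely satisfies her remaining, independent constraints. So $r$ is reported with probability $p$. Letting $\xi\to0$ completes the proof. ∎

### F. Proof of Proposition 2

The last $h$ scenarios are independent of $x_{N-ih}$ for $i\ge1$. By Chernoff's bounds, an equilibrium with $V^j>r$ passes its test with probability at most $e^{-hr/8}$. One with $V^j\le r/4$ fails with probability at most $e^{-hr/12}$. Both numbers are at most $\beta/(3\ell)$.

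This proves the last claim of the proposition. It also bounds the error probability by $\beta/3+\Pr[G_N]$, where
$$
G_t=\{V^j(x_t)>r\ \text{ and }\ V^j(x_{t-ih})\le r\text{ for }i=1,\dots,\ell\}.
$$
The events $G_N,G_{N-h},\dots,G_{N-\ell h}$ are pairwise disjoint. Hence $\Pr[G_{N-i_0h}]\le\beta/6$ for some $0\le i_0\le\ell$.

Let $Z$ be an independent list of $\ell h$ scenarios, and let $Z_i$ consist of its first $ih$ entries. Define
$$
y_Z(S)=\big(x(S\cup Z_0),\dots,x(S\cup Z_\ell)\big),\qquad\mathcal Y_\delta=(\mathcal X_\delta)^{\ell+1}.
$$
For almost every $Z$, this is a rule of order $d=(\ell+1)n$. Property (R1) holds componentwise. The smallest sublist in (R2) is the part of $S$ lying in the union of the $\ell+1$ support sets.

For a fixed set $\Gamma$, we have $\Pr[G_t]=\Pr[y_Z(S_{t-\ell h})\in\Gamma]$. Apply Lemma 3(ii) with $f\equiv1$, sample size $N-\ell h$, shift $i_0h$ and $\kappa=\sqrt{2\ln(3/\beta)}$. By (4), its hypotheses hold and its prefactor is at least $1/2$. Averaging over $Z$ gives
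$$
\beta/6\ge\Pr[G_{N-i_0h}]\ge\tfrac12\big(\Pr[G_N]-\beta/3\big).
$$
Thus $\Pr[G_N]\le2\beta/3$, and the certificate is $\beta$-valid. ∎
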